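# Self-Masking of Sources under Toeplitz Whitening: Sharp Limits for Robust Model Order Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent method for model order selection whitens the data with a Toeplitz-rectified Tyler estimator computed from the same data, and then counts the eigenvalues above the Marčenko–Pastur edge. Its analysis requires sources that the rectification erases, which excludes steering vectors. We determine what the method does to arbitrary sources when the dimension $m$ and the sample size $N$ grow with $m/N\to c$. The sources are whitened along with the noise, and more power need not help. For each number $p$ of sources we find the exact critical ratio $c_p$. Below it, all sufficiently strong configurations are detected. From $c_p$ on, some configuration stays invisible as its signal-to-noise ratio diverges. We prove that $c_1=0.2076\ldots$ and $c_p\sim\Lambda^2/(\pi p)^2$, where $\Lambda=1.1577\ldots$ is the first eigenvalue of the Cauchy process on $(-1,1)$. Equally spaced plane waves attain this asymptotic value. Counting all of $p$ orthogonal sources of equal power takes $e^{\Theta(p)}m$ samples in the worst case.

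## I. Introduction

Model order selection asks how many sources are present in $N$ noisy observations of dimension $m$. In white noise with $m/N\to c$, a source produces an outlying eigenvalue exactly when its signal-to-noise ratio (SNR) exceeds $\sqrt c$ [2], [3]. Couillet [4] obtained an analogue for robust estimators in white Complex Elliptically Symmetric (CES) noise. When the noise has an unknown Toeplitz scatter matrix, one can estimate it by summing along diagonals and then whiten. Vinogradova, Couillet and Hachem [5] and Tian and Yao [6] justified this for signals that are random along the stationary direction. Terreaux, Jay, Pascal and Ovarlez [1] developed a robust version for deterministic signatures of bounded $\ell^1$ norm. In all of these works the signal asymptotically drops out of the whitening filter.

A unit steering vector has $\ell^1$ norm $\sqrt m$, and it does not drop out. Since antenna arrays are among the applications proposed in [1], a natural question arises: *can sources hide inside the filter that is meant to reveal them, and how many samples rule this out?*

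Signal cancellation is familiar in adaptive beamforming [7]. Toeplitz rectification has also been analysed as a way to estimate the signal subspace [8], and its bias under long-range dependence is identified in [6]. To our knowledge, the detection threshold has not been determined when the sources survive in the Toeplitz whitening filter. This paper determines it for the distribution-free Tyler branch of [1].

**Contributions:**

(i) The limits of the leading eigenvalues for arbitrary signatures, with powers allowed to diverge (Theorem 1).

(ii) The exact critical ratio $c_p$ for detecting anything at all (Theorem 2), and its sharp asymptotics: about $7.36\,p^2m$ samples are necessary and sufficient (Theorem 3).

(iii) Exponential upper and lower bounds on the sample size needed to return the correct order (Theorem 4).

(iv) For plane waves, the single-source threshold in closed form and a transition at the Rayleigh separation (Theorems 5 and 6).

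The ratio $c_p$ comes from a rank-constrained extremal problem. Its rank-one case is that of Garsia, Rodemich and Rumsey [9], which also governs the norm of random Toeplitz matrices [10]. Finite-rank constants of a similar kind occur for Lieb–Thirring inequalities [11]. Complete proofs are in the Supplementary Material.

*Notations:* Eigenvalues $\lambda_k(\cdot)$ are in decreasing order, $\preceq$ is the Loewner order, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The Fourier transform is $\hat v(\xi)=\int v(x)e^{-2\pi\mathrm i\xi x}dx$. The steering vector, or plane wave, is $d(\nu)=m^{-1/2}(e^{2\pi\mathrm i a\nu})_{a=0}^{m-1}$, and $\phi_B(\nu)=d(\nu)^HBd(\nu)$. As in [1], the Toeplitz rectification is
$$[\mathcal T(B)]_{ab}=\frac1m\sum_{i-j=a-b}B_{ij}.$$

## II. Model and Assumptions

The observations are
$$y_i=M\Gamma^{1/2}\delta_i+\sqrt{\tau_i}\,C^{1/2}x_i,\qquad 0\le i<N,$$
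where $M$ is $m\times p$ and $\Gamma\succeq0$. The variables $\delta_i\sim\mathcal{CN}(0,I_p)$, $x_i\sim\mathcal{CN}(0,I_m)$ and $\tau_i>0$ are independent.

Tyler's estimator is unchanged when $y_i$ is divided by $\sqrt{\tau_i}$. The relevant signal matrix and SNR are therefore
$$A=\mathbb E[1/\tau]\,M\Gamma M^H,\qquad \omega=\frac{\operatorname{tr}A^2}{\operatorname{tr}(AC)}.$$
For one source and $C=I$, $\omega$ is the nonzero eigenvalue of $A$.

**Assumption 1 (Regime).** $m,N\to\infty$ with $m/N\to c\in(0,1)$, and $p$ is fixed.

**Assumption 2 (Noise).**

(i) $C=(r_{a-b})$, where $\sum|r_k|<\infty$ and $\gamma(\nu)=\sum r_ke^{-2\pi\mathrm ik\nu}\ge\gamma_0>0$.

(ii) $(\tau_i,\delta_i)_{i\ge0}$ is an i.i.d. sequence that does not depend on $m$, and $\mathbb E[1/\tau]<\infty$.

**Assumption 3 (Sources).** The deterministic matrix $A$ may depend on $m$. It satisfies either

(a) $\operatorname{tr}A=o(m)$, or

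(b) $A=\sum_{j\le p}\sigma_j^2d(\nu_j)d(\nu_j)^H$ with $\operatorname{tr}A=o(m^2)$.

Unlike [1], we take Gaussian speckle and require a moment of $1/\tau$, but no moment of $\tau$. Case (a) puts no condition on the signatures. Case (b) includes every fixed SNR per sensor.

## III. Toeplitz Whitening with Arbitrary Sources

### A. Whitening Step

Tyler's estimator $\hat C$ is the solution with trace $m$ of
$$\hat C=\frac mN\sum_i\frac{y_iy_i^H}{y_i^H\hat C^{-1}y_i}.$$
It exists and is unique almost surely for $N>m$ [13]. The method of [1] whitens the data by $\mathcal T(\hat C)^{-1/2}$ and computes their Tyler estimator $\check\Sigma$, again with trace $m$.

Comparing entries gives, for Hermitian $B$ and $B'$,
$$\mathcal T(B)=m\int_0^1\phi_B\,dd^H\,d\nu,\qquad \operatorname{tr}(B'\mathcal T(B))=m\int_0^1\phi_B\phi_{B'}\,d\nu. \tag{1}$$
Thus $\mathcal T$ preserves the Loewner order, and $\operatorname{tr}(B'\mathcal T(B))$ is a nonnegative symmetric form. The whitening filter will estimate $\check R$ instead of $C$, where
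$$R=C+A,\qquad \check R=C+\mathcal T(A),\qquad \ell_k=\lambda_k(\check R^{-1}R).$$

### B. Eigenvalues of the Scatter Matrix

Put $\Psi(x)=x+cx/(x-1)$ for $x>1+\sqrt c$, and $\Psi(x)=(1+\sqrt c)^2$ otherwise.

**Theorem 1 (Leading eigenvalues).** *Under Assumptions 1–3, $\ell_{p+1}\le1$, and for every fixed $k$,*
$$\lambda_k(\check\Sigma)/\Psi(\ell_k)\xrightarrow{a.s.}1.$$
*In case (a), the same limit holds for ideal whitening by $C^{-1/2}$, with $\ell_k$ replaced by $1+\lambda_k(C^{-1}A)$.*

*Proof outline.* Up to scale and a vanishing relative error, $\hat C$ is a Wishart matrix with mean $R$, and $\mathcal T(\hat C)$ is $\check R$. See Section S-A.

Noise eigenvalues fluctuate around the edge, so we add an arbitrarily small fixed margin $\varepsilon>0$ to the threshold of [1]:
$$\hat p=\#\{k:\lambda_k(\check\Sigma)>(1+\sqrt c)^2+\varepsilon\}.$$
Statements about $\hat p$ hold almost surely for all large $m$. By Theorem 1, $\hat p\le p$.

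We call the sources *visible* if $\liminf\lambda_1(\check\Sigma)>(1+\sqrt c)^2$ almost surely, so that $\hat p\ge1$ for small $\varepsilon$. We call them *invisible* if $\lambda_1(\check\Sigma)\to(1+\sqrt c)^2$ almost surely, so that $\hat p=0$ for every $\varepsilon$.

## IV. Sharp Limits for Model Order Selection

Assumptions 1–3 are in force from now on.

### A. The Critical Ratio

Define
$$\mu_p=\sup_{v_1,\dots,v_p\in L^2(0,1)}\frac{\int_{\mathbb R}\big(\sum_j|\hat v_j|^2\big)^2d\xi}{\sum_{j,l}|\langle v_j,v_l\rangle|^2},\qquad c_p=\Big(\frac1{\mu_p}-1\Big)^2. \tag{2}$$
We show below that $\mu_1<\mu_2<\dots<1$. It is known that $\mu_1=0.686981293\ldots$ ([9]; see [10, Appendix]), so $c_1=0.2076\ldots$

**Theorem 2 (Critical ratio).**

*(i) If $c<c_p$, the sources are visible whenever*
$$\liminf\omega>\frac{\sqrt c}{1-\mu_p(1+\sqrt c)}. \tag{3}$$
*For $p=1$ and $C=I$, this bound cannot be lowered.*

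*(ii) If $c\ge c_p$, there are matrices $A_*\succeq0$ of rank $p$, depending only on $(p,m)$, with the following properties. They satisfy $\|A_*\|_F=1$ and $\liminf\lambda_p(A_*)>0$. The sources $A=\sigma^2A_*$ are invisible for every $\sigma^2=o(m)$ and every noise satisfying Assumption 2.*

In (ii), ideal whitening of the same data returns $\hat p=p$ once $\sigma^2$ exceeds a constant. Toeplitz whitening returns $\hat p=0$ even when $\sigma^2\to\infty$.

*Proof outline.* Over nonzero $A\succeq0$ of rank at most $p$, we prove the identity
$$\min_A\,\min\{\ell:A\preceq\ell\,\mathcal T(A)\}=\Big(\max_A\frac{\operatorname{tr}(A\mathcal T(A))}{\|A\|_F^2}\Big)^{-1}.$$
This is a rank-constrained analogue of the Collatz–Wielandt formula. The maximum converges to $\mu_p$. See Section S-B.

### B. Dependence on the Number of Sources

Let $\mathcal D=(-d^2/dx^2)^{1/2}$, with quadratic form
$$\mathcal E(f)=2\pi\int|t|\,|\hat f(t)|^2dt=\frac1{2\pi}\iint\frac{|f(x)-f(y)|^2}{(x-y)^2}\,dx\,dy.$$
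Let $\Lambda$ be the minimum of $\mathcal E(f)/\|f\|_2^2$ over $f$ vanishing outside $(-1,1)$. The minimizer, or ground state, is even and positive on $(-1,1)$, and $\Lambda=1.15777388\ldots$ [14].

**Theorem 3 (Quadratic law).** *For every $p$, $c_p\ge1/(16p^2)$. Moreover,*
$$\lim_{p\to\infty}p\sqrt{c_p}=\Lambda/\pi .$$

Hence the critical number of samples per sensor is asymptotic to $(\pi/\Lambda)^2p^2\approx7.36\,p^2$.

*Proof outline.* The function $\sum|\hat v_j|^2$ of a near-maximizer in (2) concentrates on a set of measure $p$, and its energy $\mathcal E$ bounds $2\pi(1-\mu_p)$ from below. The matching construction is Theorem 6(i). See Section S-C.

### C. Recovering the Exact Order

Finding every source is much harder than finding one, even when the sources are orthogonal and equally strong.

**Theorem 4 (Exponential law).** *There are absolute constants $\kappa_1>\kappa_2>0$ such that the following holds for all large $p$. Let $A=\sigma^2\Pi$, where $\Pi$ is an orthogonal projector of rank $p$ and $\sigma^2=o(m)$.*

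*(i) If $c<e^{-\kappa_1p}$, there are $\varepsilon,\sigma_0>0$ such that $\hat p=p$ for every $\Pi$ and every $\sigma\ge\sigma_0$.*

*(ii) If $c>e^{-\kappa_2p}$, there is a choice of $\Pi$ for which $\hat p<p$ for every $\sigma$ and every $\varepsilon$.*

*Proof outline.* Part (i) follows from the Remez inequality. In (ii), a B-spline signature is masked by polynomial signatures. See Section S-D.

## V. Plane Waves

### A. One Source

**Theorem 5 (Saturation).** *Let $A=\sigma^2d(\nu)d(\nu)^H$ with $\nu$ fixed, and let $\omega\to\omega_0\in(0,\infty]$. Then*
$$\ell_1\to\frac{2\beta}{\beta+\coth\beta},\qquad\text{where }\beta>0\text{ solves }\ \beta(\beta-\coth\beta)=\omega_0.$$
*The limit is $2$ when $\omega_0=\infty$. The source is visible if and only if*
$$\omega_0>\frac{2\beta_c^2\sqrt c}{1+\sqrt c},\qquad\text{where }\ \beta_c\tanh\beta_c=\frac{1+\sqrt c}{1-\sqrt c}. \tag{4}$$

*Proof outline.* The problem reduces to an integral equation with kernel $1-|x-y|$. See Section S-E.

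### B. Several Sources

The Rayleigh separation is $1/m$.

**Theorem 6 (Rayleigh transition).**

*(i) Let $0<h<1$ and $\kappa>\Lambda/(\pi h)$. For all large $p$ there are weights $w_1,\dots,w_p>0$ such that $A_0=\sum_jw_jd(hj/m)d(hj/m)^H$ satisfies*
$$A_0\preceq(1+\kappa/p)\,\mathcal T(A_0)\quad\text{for every }m.$$
*If $c\ge\kappa^2/p^2$, then $\sigma^2A_0$ is invisible for every $\sigma^2=o(m^2)$.*

*(ii) Let $h>1$ and $c\le(1-1/h)^4/16$. Sources of type (b) whose frequencies are $h/m$-separated modulo 1 are visible once $\liminf\omega$ exceeds a constant depending only on $h$ and $c$, whatever $p$ is.*

*(iii) For two sources of type (b) with $|\nu_1-\nu_2|=h/m$ and $\sigma_1^2\ge(2+2\pi^2h^2)\sigma_2^2$, one has $\hat p\le1$ for every $c$.*

*Proof outline.* In (i), the weights sample a smoothed ground state of $\mathcal D$. Part (ii) uses Hilbert's inequality, and (iii) uses an explicit inverse of $\mathcal T(dd^H)$. See Section S-C.

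## VI. Numerical Values and Comparisons

Table I evaluates (3) and (4), divided by the ideal threshold $\sqrt c$. The three positive ratios are those used in the simulations of [1].

**Table I. SNR loss for one source, relative to ideal whitening.**

| $c$ | $\to0$ | $0.1$ | $0.2$ | $0.45$ |
|---|---|---|---|---|
| Plane wave | 4.6 dB | 7.8 dB | 9.9 dB | 14.9 dB |
| Worst signature, $C=I$ | 5.0 dB | 10.2 dB | 22.4 dB | $\infty$ |

There is no loss for the signatures considered in [1], because then $\|\mathcal T(A)\|\le\max\phi_A=O(1/m)$. By Theorem 6(iii), a plane wave is missed at every $c$ if a source 13.4 dB stronger lies one Rayleigh separation away.

## VII. Conclusion

Toeplitz whitening has three worst-case regimes for strong sources. Detecting their presence takes $(\pi^2/\Lambda^2+o(1))p^2$ samples per sensor. Counting orthogonal sources of equal power takes $e^{\Theta(p)}$ samples per sensor. With unequal powers, no fixed number of samples per sensor suffices.

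These are limits of the procedure, and we do not claim that they bind other detectors. The two branches of [1] that use Maronna's estimator are not treated here.

---

# Supplementary Material

## S-A. Proof of Theorem 1

Write $B\simeq B'$ if $(1-\epsilon_m)B'\preceq B\preceq(1+\epsilon_m)B'$ with $\epsilon_m\to0$ almost surely.

We use the following known limits. Let $W=XX^H/N$, with $X$ an $m\times N$ standard complex Gaussian matrix. The extreme eigenvalues of $W$ tend to $(1\pm\sqrt c)^2$. For fixed $q$ and $x\ge1$, with $D_x=\operatorname{diag}(xI_q,I_{m-q})$, one has [3]
$$\lambda_j(D_xW)\to\Psi(x),\qquad j\le q. \tag{S1}$$
By Gaussian concentration of singular values, these limits are almost sure however the different sizes are coupled.

**Lemma S-1 (Rectified plane waves).** *The matrix $K_\nu=\mathcal T(d(\nu)d(\nu)^H)$ satisfies $\lambda_{k+1}(K_\nu)\le1/(2k^2)$ for $k\ge1$, and*
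$$d(\nu')d(\nu')^H\preceq\big(2+2\pi^2m^2(\nu-\nu')^2\big)K_\nu. \tag{S2}$$

*Proof.* Conjugation by a diagonal modulation reduces the claim to $\nu=0$. Column $b$ of $m^2K_0$ is $z=(m-|a-b|)_a$. Let $L$ be the Laplacian of the path on $\{0,\dots,m-1\}$, and let $e=e_0+e_{m-1}$. Then $Lz=2e_b-e$ and $e^Tz=m+1$. Hence
$$K_0^{-1}=\frac{m^2}2L+\frac{m^2}{2(m+1)}ee^T.$$
The eigenvalues of $L$ are $4\sin^2(\pi k/2m)\ge4k^2/m^2$ for $0\le k<m$, which gives the first claim. Also $d(\nu')^HLd(\nu')\le(2\pi\nu')^2$ and $|e^Td(\nu')|^2\le4/m$, which gives (S2). ∎

Let $Z$ have columns $z_i=y_i/\sqrt{\tau_i}$. Then $Z=H\Delta+C^{1/2}X$, where $HH^H=A$ and $\Delta$ has columns $\Delta_i=\delta_i/\sqrt{\tau_i\mathbb E[1/\tau]}$. The strong law gives $\Delta\Delta^H/N\to I_p$ and $\max_{i<N}\|\Delta_i\|^2/N\to0$.

The next lemma follows the strategy of [12], which treats source-free data. Our argument is uniform in $H$.

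**Lemma S-2 (Tyler weights).** *There is a random scalar $\alpha>0$ with $\alpha\hat C\simeq ZZ^H/N$.*

*Proof.* Write $\hat C=\sum e^{u_i}z_iz_i^H$ with $e^{u_i}=m/(Nz_i^H\hat C^{-1}z_i)$, and put $U=\operatorname{diag}(u_i)$. Let $P(t)$ be the orthogonal projector onto the range of $e^{tU/2}Z^H$. Every diagonal entry of $P(1)$ equals $m/N$. Adding a constant to all $u_i$ leaves $P(t)$ unchanged, so we take $\min u_i=0$. It suffices to prove that $s=\max u_i\to0$.

*Step 1: removing the sources.* Choose a unitary $[V_1,V_2]$ such that the $p$ columns of $V_1$ span a space containing the range of $C^{-1/2}H$. Put $X_j=V_j^HX$. The row space of $Z$ contains that of $X_2$, and it lies in the span of the rows of $\Delta$, $X_1$ and $X_2$.

Let $P_0$ project onto the range of $X_2^H$, and let $\Xi=N^{-1/2}[\Delta^H,X_1^H]$. Then $Q=P(0)-P_0$ is a projector, and
$$Q\preceq(I-P_0)\Xi\,[\Xi^H(I-P_0)\Xi]^{-1}\,\Xi^H(I-P_0).$$
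Here $\Xi^H\Xi\to I_{2p}$, and the rows of $\Xi$ tend to zero uniformly. The projector $P_0$ is uniformly distributed and independent of $\Xi$. For a fixed unit vector $a$, the variable $a^HP_0a$ has law $\mathrm{Beta}(m-p,N-m+p)$ and concentrates exponentially. Polarization and a union bound give, almost surely,
$$\max_i|[P_0]_{ii}-c|\to0,\qquad \Xi^HP_0\Xi\to cI,\qquad \max_i\|e_i^TP_0\Xi\|\to0.$$
Hence $\max_i\|Qe_i\|^2=\max_iQ_{ii}\to0$, and $P_{ii}(0)\to c$ uniformly in $i$.

*Step 2: overlap of rows.* Define
$$\mathcal O(P)=\min_{i,k}\Big(\sum_j\min(|P_{ij}|,|P_{kj}|)^2\Big)^{1/2}.$$
Then $|\mathcal O(P)-\mathcal O(P')|\le2\max_i\|(P-P')e_i\|$.

The off-diagonal part of row $i$ of $P_0$ has uniform direction and squared norm $[P_0]_{ii}(1-[P_0]_{ii})$. Represent its direction by a normalized Gaussian vector $g$, and note that $\mathbb P(|g_j|^2>1/5)>4/5$. By Hoeffding's inequality and a union bound, eventually every row has at least $3N/4$ entries of squared modulus at least $c(1-c)/(10N)$. Any two rows share at least $N/2$ such positions. With Step 1, this gives $\mathcal O(P(0))\ge2\eta$ eventually, for some $\eta=\eta(c)>0$.

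*Step 3: a maximum principle.* Differentiation gives $\dot P=\frac12[(I-P)UP+PU(I-P)]$. Therefore
$$\|\dot P\|\le s/2,\qquad \dot P_{ii}=\sum_j|P_{ij}|^2(u_i-u_j).$$
In particular, $\mathcal O(P(t))\ge\eta$ for $ts\le\eta$. Choose $i,k$ with $u_i=s$ and $u_k=0$. Then
$$\dot P_{ii}-\dot P_{kk}=\sum_j\big(|P_{ij}|^2(s-u_j)+|P_{kj}|^2u_j\big)\ge s\,\mathcal O(P)^2.$$
Integrating over $[0,1]$ gives $P_{kk}(0)-P_{ii}(0)\ge\eta^2\min(s,\eta)$. The left side tends to zero, so $s\to0$. ∎

**Lemma S-3 (Wishart comparison).** *On an enlarged probability space, there is a sample covariance matrix $\hat R$ of $N$ independent $\mathcal{CN}(0,R)$ vectors such that $ZZ^H/N\simeq\hat R$ and $\mathcal T(\hat R)\simeq\check R$.*

*Proof.* Let $G$ be an independent $p\times N$ standard Gaussian matrix. Choose a unitary $O$, depending only on $(\Delta,G)$, with
$$(\Delta\Delta^H)^{-1/2}\Delta O=(GG^H)^{-1/2}G.$$
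Then $\|\Delta O-G\|=o(\sqrt N)$, and $XO$ is standard Gaussian and independent of $G$. So $Z'=HG+C^{1/2}XO$ has independent $\mathcal{CN}(0,R)$ columns.

Since $\|R^{-1/2}H\|\le1$, we have $\|R^{-1/2}(ZO-Z')\|=o(\sqrt N)$. The least singular value of $R^{-1/2}Z'/\sqrt N$ tends to $1-\sqrt c>0$. Hence $ZZ^H/N\simeq\hat R:=Z'Z'^H/N$.

For the second claim we use a grid, as in [5], [6]. For each $\nu$, the ratio $\phi_{\hat R}(\nu)/\phi_R(\nu)$ is a mean of $N$ independent standard exponentials. It therefore tends to 1 uniformly on a grid of mesh $m^{-4}$. The derivatives of $\phi_R$ and $\phi_{\hat R}$ are $O(m\|R\|)=O(m^3)$, and $\phi_R\ge\gamma_0$. So the convergence is uniform in $\nu$, and (1) gives $\mathcal T(\hat R)\simeq\mathcal T(R)$. Finally,
$$\|\mathcal T(R)-\check R\|=\|\mathcal T(C)-C\|\le\sum_{|k|<m}\frac{|k|}{m}|r_k|\to0,$$
while $\check R\succeq\gamma_0I$. ∎

*Proof of Theorem 1.* Since $R\preceq\check R+A$ and $A$ has rank at most $p$, we have $\ell_{p+1}\le1$.

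By affine equivariance, $\check\Sigma$ is a multiple of $\mathcal T(\hat C)^{-1/2}\hat C\,\mathcal T(\hat C)^{-1/2}$. The map $\mathcal T$ preserves $\simeq$. By the two preceding lemmas and the min–max principle, the eigenvalues of this matrix agree with those of $\check R^{-1}\hat R$ up to a uniform factor $1+o(1)$. The latter are the eigenvalues of $DW$, where $D=\operatorname{diag}(\ell_j)$ and $W$ is a white Wishart matrix.

Next,
$$\sum_j|\ell_j-1|\le\operatorname{tr}(\check R^{-1}A)+\operatorname{tr}(\check R^{-1}\mathcal T(A))=o(m). \tag{S3}$$
In case (a), both traces are at most $\operatorname{tr}A/\gamma_0$. In case (b), use $\check R\succeq\gamma_0I+\sigma_j^2K_{\nu_j}$ and Lemma S-1. The first trace is then at most $2p$, and the second is at most
$$\sum_j\Big(1+\sum_{k\ge1}\frac{\sigma_j^2}{\sigma_j^2+2\gamma_0k^2}\Big)=O\Big(\sum_j(1+\sigma_j)\Big)=o(m).$$
As $\max_j|W_{jj}-1|\to0$, it follows that $\operatorname{tr}(DW)/m\to1$. The trace normalization is therefore negligible.

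The function $x\mapsto\lambda_j(D_xW)/x$ is nonincreasing on $[1,\infty]$. At $x=\infty$ it is an eigenvalue of a fixed-size block of $W$, so it tends to 1. The limit $\Psi(x)/x$ is continuous on $[1,\infty]$. Hence (S1) holds in ratio, uniformly in $x\ge1$.

Take $x=\max(\ell_k,1)$ and apply interlacing twice.

- After deleting the first $k-1$ coordinates, $D\preceq D_x$ with $q=p$. This gives $\limsup\lambda_k(DW)/\Psi(x)\le1$.
- On the first $\lfloor(1-\epsilon)m\rfloor$ coordinates, (S3) gives $D\succeq(1-\epsilon)D_x$ with $q=k$, for large $m$. Apply (S1) with ratio $(1-\epsilon)c$ and let $\epsilon\to0$. This gives $\liminf\lambda_k(DW)/\Psi(x)\ge1$.

For ideal whitening, replace $\mathcal T(\hat C)$ and $\check R$ by $C$ throughout. ∎

## S-B. Proof of Theorem 2

Write $[B,B']=\operatorname{tr}(B\mathcal T(B'))$, and define
$$\mu_{p,m}=\max\{[A,A]:A\succeq0,\ \operatorname{rank}A\le p,\ \|A\|_F=1\}.$$
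We have
$$[B,B]=\frac1m\sum_k\Big|\sum_{a-b=k}B_{ab}\Big|^2\le\|B\|_F^2. \tag{S4}$$
Thus $\mu_{p,m}\le1$, and a plane wave shows that $\mu_{p,m}\ge2/3$.

**Lemma S-4 (Extremal sources).** *Some maximizer $A_*$ has the property that $\mu_{p,m}A_*$ is the truncation of $\mathcal T(A_*)$ to its $p$ leading eigenpairs. In particular, $\mu_{p,m}A_*\preceq\mathcal T(A_*)$.*

*Proof.* Write $\mu=\mu_{p,m}$. Let $A$ be a maximizer, and let $B$ be the truncation of $\mathcal T(A)$ to its $p$ leading eigenpairs. Von Neumann's trace inequality gives $\mu=[A,A]\le\|B\|_F$. On the other hand,
$$\|B\|_F^2=[B,A]\le[B,B]^{1/2}[A,A]^{1/2}\le\mu\|B\|_F.$$
Hence $\|B\|_F=\mu$, $[B,A]=\mu^2$ and $[B,B]=\mu^3$. It follows that $[B-\mu A,B-\mu A]=0$, so $\mathcal T(B)=\mu\mathcal T(A)$ by (1). Take $A_*=B/\mu$. ∎

**Lemma S-5 (Continuum limit).** *$\mu_{p,m}\to\mu_p$ as $m\to\infty$.*

*Proof.* For $v_1,\dots,v_p\in L^2(0,1)$, extended by zero, set
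$$\mathcal A(x,y)=\sum_jv_j(x)\overline{v_j(y)},\qquad g(t)=\int\mathcal A(x+t,x)\,dx. \tag{S5}$$
Then $\hat g=\sum|\hat v_j|^2$, so the quotient in (2) equals $\|g\|_2^2/\|\mathcal A\|_2^2$. For continuous $v_j$, put $A_{ab}=\mathcal A(a/m,b/m)/m$. By (S4) and Riemann sums, $[A,A]/\|A\|_F^2$ tends to this quotient. By density, $\liminf\mu_{p,m}\ge\mu_p$.

For the converse, fix $\epsilon>0$ and choose $\psi\in C_c^\infty(\mathbb R)$ with
$$\sum_n|\hat\psi(\xi+n)|^2\le1\quad\text{for all }\xi,\qquad \int|\hat\psi|^4\ge1-\epsilon.$$
To obtain $\psi$, start from a function whose transform is a smooth cutoff inside $(-\frac12,\frac12)$. Approximate it by a compactly supported function in the Schwartz topology, and multiply by a constant slightly below 1.

Write a maximizer as $A=\sum_{j\le p}a_ja_j^H$. For $\theta\in[0,1]$, set
$$v_j(x)=\sum_b[a_j]_b\,e^{2\pi\mathrm ib\theta}\psi(x-b).$$
The map $a_j\mapsto v_j$ is a contraction, so the denominator in (2) is at most 1. Also
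$$\sum_j|\hat v_j(\xi)|^2=m|\hat\psi(\xi)|^2\phi_A(\xi-\theta).$$
By (1), the numerator in (2) has average at least $(1-\epsilon)m\mu_{p,m}$ over $\theta$. The $v_j$ are supported in an interval of length $m+O_\epsilon(1)$, so by scaling the numerator is at most $(m+O_\epsilon(1))\mu_p$. Let $m\to\infty$ and then $\epsilon\to0$. ∎

**Lemma S-6 (All sources are used).** *$\mu_{p+1}>\mu_p$, and $\liminf_m\lambda_p(A_*)>0$.*

*Proof.* Let $\phi=\phi_{A_*}$ have its maximum at $\nu_0$. By (1),
$$2/3\le\phi(\nu_0)\operatorname{tr}A_*\le\sqrt p\,\phi(\nu_0).$$
Bernstein's inequality gives $|\phi'|\le2\pi m\phi(\nu_0)$. So $\phi\ge1/(3\sqrt p)$ within distance $1/(4\pi m)$ of $\nu_0$, and
$$\mathcal T(A_*)\succeq\frac1{3\sqrt p}\int_{|\xi|\le1/(4\pi)}d(\nu_0+\xi/m)\,d(\nu_0+\xi/m)^H\,d\xi.$$
The eigenvalues of the integral converge to those of the form $\int_{|\xi|\le1/(4\pi)}|\hat v|^2$ on $L^2(0,1)$. These are all positive, because $\hat v$ is entire. Hence $\lambda_{p+1}(\mathcal T(A_*))\ge\eta_p>0$ for large $m$.

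Let $B$ be the truncation of $\mathcal T(A_*)$ to $p+1$ eigenpairs. Then $\|B\|_F^2=[B,A_*]\le(\mu_{p+1,m}\mu_{p,m})^{1/2}\|B\|_F$. Therefore
$$\mu_{p,m}^2+\eta_p^2\le\|B\|_F^2\le\mu_{p+1,m}\,\mu_{p,m},$$
which proves the first claim.

The second claim is trivial for $p=1$. For $p\geq2$, suppose that $\lambda_p(A_*)\to0$ along a subsequence. Deleting that eigenpair and using (S4) would give $\mu_{p-1}\ge\mu_p$, a contradiction. ∎

*Proof of Theorem 2.* Take the trace of $R\preceq\ell_1\check R$ against $A$. This gives
$$\ell_1\ge\frac{1+\omega}{1+\omega\,[A,A]/\|A\|_F^2}\ge\frac{1+\omega}{1+\mu_{p,m}\omega}. \tag{S6}$$
Under (3), the right side has lower limit greater than $1+\sqrt c$. By Theorem 1 the sources are visible.

For $p=1$, $C=I$ and $A=\omega A_*$, Lemma S-4 gives $\check R\succeq I+\mu_{1,m}\omega A_*$. So (S6) is an equality, and (3) is sharp.

For (ii), observe that for any $\ell\ge1$,
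$$A\preceq\ell\,\mathcal T(A)\ \Longrightarrow\ R\preceq\ell\check R. \tag{S7}$$
For $A=\sigma^2A_*$, this gives $\ell_1\le1/\mu_{p,m}\to1+\sqrt{c_p}\le1+\sqrt c$. Theorem 1 and Lemma S-6 complete the proof. ∎

## S-C. Proofs of Theorems 3 and 6

### S-C.1 Lower bounds on $c_p$

The quotient (2) is invariant under unitary mixing of the $v_j$. So we may take $v_j=\sqrt{\alpha_j}\,u_j$, with $u_j$ orthonormal and $\sum\alpha_j^2=1$. Let $g$ be as in (S5), and let $\phi=\hat g=\sum\alpha_j|\hat u_j|^2$. The Cauchy–Schwarz inequality gives
$$\int_{-1}^1\frac{|g(t)|^2}{1-|t|}\,dt\le1,\qquad |g|^2\le p. \tag{S8}$$

*The explicit bound.* Put $T=1-e^{-1/(2p)}$. By (S8),
$$\int|g|^2-(1-T)\le\int|g|^2\Big(1-\frac{1-T}{1-|t|}\Big)\le p\int_{-T}^T\Big(1-\frac{1-T}{1-|t|}\Big)dt=2pT-(1-T).$$
Hence $\mu_p\le2pT$. Since $x/(1-e^{-x})\ge1+x/2$, we obtain $\sqrt{c_p}\ge1/(4p)$.

*The sharp bound.* Choose the $v_j$ so that $\epsilon_p:=1-\|\phi\|_2^2\le1-\mu_p+p^{-2}$. By (S8), $\mathcal E(\phi)\le2\pi\epsilon_p$.

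Let $\rho=\sum|\hat u_j|^2$. Then $\int\rho=p$, and $\rho\le1$ by Bessel's inequality. We also have $\phi^2\le\rho\sum\alpha_j^2|\hat u_j|^2$ and $\rho(2-\rho)\le1$. Therefore $\int\phi^2(2-\rho)\le1$, that is,
$$\int\phi^2(1-\rho)\le\epsilon_p.$$

Let $\phi^*$ be the symmetric decreasing rearrangement of $\phi$. The bathtub principle gives $\int\phi^2\rho\le\int_{|\xi|\le p/2}(\phi^*)^2$. Rearrangement does not increase $\mathcal E$ [15, Lemma 7.17]. Hence $F_p(x)=\sqrt{p/2}\,\phi^*(px/2)$ satisfies
$$\|F_p\|_2^2=1-\epsilon_p,\qquad \int_{|x|>1}F_p^2\le\epsilon_p,\qquad \mathcal E(F_p)\le\pi p\,\epsilon_p.$$

Consider a subsequence along which $p\epsilon_p$ has a finite limit. The $F_p$ are then bounded in $H^{1/2}(\mathbb R)$. A further subsequence converges weakly there, and strongly in $L^2(-1,1)$. The limit has norm 1 and vanishes outside $(-1,1)$. Lower semicontinuity of $\mathcal E$ gives $\Lambda\le\pi\lim p\epsilon_p$. Thus
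$$\liminf p\sqrt{c_p}\ge\liminf p(1-\mu_p)\ge\Lambda/\pi. \tag{S9}$$

### S-C.2 The plane-wave construction

**Lemma S-7 (A smooth strict subsolution).** *For $\Lambda'>\Lambda$, there are $\eta>0$ and an even $f\in C_c^\infty(\mathbb R)$, positive on $(-1,1)$ and zero elsewhere, such that*
$$\Lambda'f(x)-\mathcal Df(x)\ge\frac{\eta}{1+x^2}\qquad(x\in\mathbb R).$$

*Proof.* Fix $a\in(\Lambda/\Lambda',1)$. Let $\varphi$ be the normalized ground state on $(-a,a)$, with eigenvalue $\lambda=\Lambda/a<\Lambda'$. For $0\le\psi\in C_c^\infty(\mathbb R)$ and $t>0$, the function $(\varphi-t\psi)_+$ vanishes outside $(-a,a)$. Hence
$$\lambda(1-2t\langle\varphi,\psi\rangle)\le\lambda\|(\varphi-t\psi)_+\|_2^2\le\mathcal E((\varphi-t\psi)_+)\le\mathcal E(\varphi-t\psi).$$
Letting $t\downarrow0$ shows that $\mathcal D\varphi\le\lambda\varphi$ as distributions on $\mathbb R$.

Let $f$ be the convolution of $\varphi$ with an even mollifier that is positive exactly on $(a-1,1-a)$. Then $\Lambda'f-\mathcal Df\ge(\Lambda'-\lambda)f>0$ on $(-1,1)$. For $|x|\ge1$,
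$$-\mathcal Df(x)=\frac1\pi\int\frac{f(y)}{(x-y)^2}\,dy\ge\frac{\int f}{\pi(1+|x|)^2}.$$
The claim follows by continuity. ∎

*Proof of Theorem 6(i).* Choose $\Lambda'\in(\Lambda,\pi h\kappa)$, and take $f$ from Lemma S-7. Set
$$L=\frac{hp}2,\qquad \theta=\frac{\Lambda'}{2\pi L},\qquad \xi_j=h\Big(j-\frac{p+1}2\Big),\qquad w_j=hf(\xi_j/L).$$
Then $w_j>0$ exactly for $1\le j\le p$. After a diagonal modulation, the frequencies of $A_0$ are $\xi_j/m$.

Let $G(t)=\sum_jw_je^{2\pi\mathrm i\xi_jt}$. Poisson summation gives
$$G(t)=G_0(t)+\sum_{n\ne0}\pm\,G_0(t-n/h),\qquad G_0(t)=L\hat f(Lt).$$
As $h<1$, there is an even $\chi\in C_c^\infty(-1/h,1/h)$ equal to 1 on $[-1,1]$. Put $k(t)=(1-|t|)_+-(1-\theta)\chi(t)$. For every $m$,
$$[\mathcal T(A_0)-(1-\theta)A_0]_{ab}=\frac1m(kG)\Big(\frac{a-b}m\Big).$$
We show that $kG$ is a positive definite function.

Write $k=\theta-|t|+q$, where $q=(|t|-1)_++(1-\theta)(1-\chi)$ vanishes on $[-1,1]$. Then
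$$kG=(\theta-|t|)G_0+E,\qquad E=qG_0+k(G-G_0).$$
The function $E$ is continuous and piecewise smooth. It involves the Schwartz function $\hat f$ only at arguments of modulus at least a constant times $L$. So $\|E\|_1$ and the total variation of $E'$ are $O(L^{-2})$, and $|\hat E(\xi)|\le O(L^{-2})/(1+\xi^2)$. Consequently, for large $p$,
$$\widehat{kG}(\xi)=\frac{(\Lambda'f-\mathcal Df)(\xi/L)}{2\pi L}+\hat E(\xi)\ge\frac{\eta/(2\pi L)-O(L^{-2})}{1+\xi^2}\ge0.$$
Thus $(1-\theta)A_0\preceq\mathcal T(A_0)$. For large $p$, $(1-\theta)^{-1}\le1+\kappa/p$. Invisibility follows from (S7) and Theorem 1. ∎

*End of the proof of Theorem 3.* Take the trace of the inequality in Theorem 6(i) against $A_0$. This gives $1/\mu_{p,m}\le1+\kappa/p$, and so $p\sqrt{c_p}\le\kappa$ for large $p$. Let $h\uparrow1$ and $\kappa\downarrow\Lambda/\pi$, and combine with (S9). ∎

### S-C.3 Separated and unequal plane waves

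*Proof of Theorem 6(ii).* Put $G_k=\sum_j\sigma_j^2e^{2\pi\mathrm ik\nu_j}$, $S=\sum_j\sigma_j^4$ and $\eta=1/h$. Hilbert's inequality [16, Theorem 1] states that, for frequencies that are $\delta$-separated modulo 1,
$$\Big|\sum_{j\ne l}\frac{z_j\bar z_l}{\sin\pi(\nu_j-\nu_l)}\Big|\le\delta^{-1}\sum_j|z_j|^2.$$
Summing geometric series, we get $\big|\sum_{k\in J}|G_k|^2-|J|S\big|\le\eta mS$ for every interval $J$ of integers.

Apply this to the level sets of the two weights below:
$$\|A\|_F^2=\frac1m\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)|G_k|^2\le(1+\eta)S,$$
$$\|A\|_F^2-[A,A]=\frac2m\sum_{0<k<m}\frac km\Big(1-\frac km\Big)|G_k|^2\ge S\Big(2\int_0^{1/4}\big(\sqrt{1-4s}-\eta\big)_+ds-o(1)\Big).$$
Twice the integral equals $(1-\eta)^2(2+\eta)/6$. Hence
$$[A,A]/\|A\|_F^2\le1-(1-\eta)^2/4+o(1)\le1-\sqrt c+o(1).$$
Since $(1-\sqrt c)(1+\sqrt c)<1$, the first inequality in (S6) proves the claim. ∎

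*Proof of Theorem 6(iii).* By (S2), $R\preceq\check R+\sigma_1^2d(\nu_1)d(\nu_1)^H$. So $\ell_2\le1$, and Theorem 1 applies. ∎

## S-D. Proof of Theorem 4

*(i)* We use the trigonometric Remez inequality [17, Theorem 5.1.2]. It gives an absolute constant $K$ with the following property. If a 1-periodic trigonometric polynomial of degree at most $m$ is bounded by 1 outside a subset of $[0,1)$ of measure $s\le1/4$, then it is bounded by $e^{Kms}$ everywhere.

Let $v$ be a unit vector, $\phi=\phi_{vv^H}$ and $\theta=\frac12e^{-2Kp}$. For $m\geq 8p$, the set $E=\{\phi>\theta\max\phi\}$ has measure at least $2p/m$. Recall that $0\le\phi_\Pi\le1$ and $m\int\phi_\Pi=p$. By (1), the number $y=v^H\mathcal T(\Pi)v$ satisfies $y\le p\max\phi$, and
$$1-y=m\int\phi\,(1-\phi_\Pi)\ge\theta\max\phi\cdot(m|E|-p)\ge\theta y.$$
Thus $\|\mathcal T(\Pi)\|\le1/(1+\theta)$, and
$$\ell_p\ge\frac{\sigma^2}{\|C\|+\sigma^2/(1+\theta)}.$$
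If $\sqrt c<\theta$, this exceeds $1+\sqrt c$ by a fixed amount for large $\sigma$. Theorem 1 gives $\hat p=p$.

*(ii)* Write $\nu=\xi/m$ with $|\xi|\le m/2$, and put $n=\lfloor p/20\rfloor$. Let $v$ be the $n$-fold convolution of the uniform distribution on $\{0,\dots,\lfloor m/n\rfloor-1\}$, normalized to unit length. Before normalization its length is at least $m^{-1/2}$. The bound on the Dirichlet kernel therefore gives
$$|d(\nu)^Hv|\le(n/|\xi|)^n.$$

Let $\Pi$ project onto a $p$-dimensional space containing $v$ and all polynomial vectors of degree at most $p-2$. Taylor's formula about the centre of the array gives
$$1-\phi_\Pi(\nu)\le\Big(\frac{(\pi|\xi|)^{p-1}}{(p-1)!}\Big)^2\le0.9^{\,p}\qquad(|\xi|\le p/10,\ p\text{ large}).$$
For the other frequencies, put $z=e^{-2\pi\mathrm i\nu}$ and use the identity
$$mz^m=(z-1)\sum_{a<m}az^a+z\sum_{a<m}z^a.$$
The range of $\Pi$ contains $(a)_a$ and $(1)_a$, so the two sums are bounded by $m^2\phi_\Pi^{1/2}$ and $m\phi_\Pi^{1/2}$. Hence $\phi_\Pi\ge(1+2\pi|\xi|)^{-2}$.

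Combining the three bounds,
$$1\le\ell:=m\int_{-1/2}^{1/2}\frac{|d^Hv|^2}{\phi_\Pi}\,d\nu\le\frac1{1-0.9^{\,p}}+O(p^34^{-n})\le1+e^{-\kappa_2p/2}$$
for an absolute $\kappa_2>0$ and all large $p$.

For any vector $x$, we have $x^Hv=m\int(x^Hd)(d^Hv)\,d\nu$. The Cauchy–Schwarz inequality and (1) give $vv^H\preceq\ell\,\mathcal T(\Pi)$. Hence
$$R\preceq\ell\check R+\sigma^2(\Pi-vv^H).$$
The last term has rank $p-1$, so $\ell_p\le\ell<1+\sqrt c$. Theorem 1 gives $\hat p<p$. ∎

## S-E. Proof of Theorem 5

Write $d=d(\nu)$. Since $d^HCd\to\gamma(\nu)$, we have $\sigma^2/\gamma(\nu)\to\omega_0$. For $\ell>1$, the inequality $\ell_1>\ell$ means that $\sigma^2dd^H\not\preceq(\ell-1)C+\ell\sigma^2K_\nu$. Equivalently,
$$d^HB^{-1}d>\ell,\qquad B=K_\nu+\frac{\ell-1}{\ell\sigma^2}C. \tag{S10}$$

Suppose first that $\omega_0<\infty$. Put $s=(\ell-1)/(\ell\omega_0)$ and $\beta=(2s)^{-1/2}$. Consider the equation
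$$\int_0^1(1-|x-y|)\,u(y)\,dy+s\,u(x)=1.$$
For $u(x)=\alpha\cosh(\beta(2x-1))$, the left side has second derivative $-2u+su''=0$. It is also symmetric about $1/2$, so it is constant.

Let $J=\int u=\alpha\sinh\beta/\beta$. The value of the left side at $x=0$ is $J/2+s\alpha\cosh\beta$. Thus $u$ solves the equation when
$$J=\frac{2\beta}{\beta+\coth\beta}.$$

Let $u_m=m^{-1/2}(u(a/m)e^{2\pi\mathrm ia\nu})_a$. Summability of $(r_k)$ gives $\|Cu_m-\gamma(\nu)u_m\|\to0$. Riemann sums then give $\|Bu_m-d\|\to0$. Since $\|B^{-1}\|$ is bounded, $d^HB^{-1}d\to J$.

As $\ell$ increases from 1, $J$ decreases from 2. By (S10), $\ell_1$ converges to the unique root of $J=\ell$. At that root,
$$\omega_0=2\beta^2(1-1/\ell)=\beta(\beta-\coth\beta).$$
Setting $\ell=1+\sqrt c$ and applying Theorem 1 gives (4).

Finally, $d^HB^{-1}d$ increases with $\sigma$, while (S2) and (S7) give $\ell_1\le2$. Hence $\ell_1\to2$ when $\omega_0=\infty$. ∎
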